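# Learning Mealy Machines with Timers by Refuting Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jonsson and Vaandrager showed that a Mealy machine with timers can be learned with a number of queries that is polynomial in the number $n$ of states of its canonical form and doubly exponential in the number $r$ of timers per state. We give a short, self-contained proof by means of a simpler learner. It keeps only a hypothesis and, for each transition, a list of refuted targets. Every counterexample gives some transition a target that it never had before, and counting these targets proves the theorem. The dependence on $r$ is $2^{O(r\log r)}$. We treat both timed and untimed teachers, assume no bound on the timer values, and allow timers that can never expire.

## 1 Introduction

In Angluin's model of active learning [1], a learner identifies an unknown automaton by testing words and proposing hypotheses. Network protocols are an important application, but their retransmissions and timeouts lie outside the scope of ordinary automata. Jonsson and Vaandrager [8] therefore introduced *Mealy machines with timers* (MMTs), whose transitions may start and stop countdown timers. A learner sees when a timeout happens, but not which timer caused it.

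Their main theorem [8, Theorem 7.2] says that the canonical form of an MMT can be learned with a number of queries that is polynomial in its number $n$ of states and doubly exponential in its number $r$ of timers per state. The underlying count also involves the number of inputs and the length of counterexamples. Their proof approximates a Nerode equivalence by sets of suffixes closed under timer permutations, and maintains closedness and timer consistency with respect to these sets. An adapter, which keeps an estimate of the largest timer value, translates the queries into timed experiments.

We prove the theorem with a different learner. A state of its hypothesis is a trace together with *some* of the timers that can still expire after it, and a state never changes once it is created. Timers of different states are always matched in order of age. This may split each canonical state into $(r+1)!$ copies, but the learner never searches for a permutation or tries to find all timers of a state. A counterexample shows that a transition is missing, forgets a timer, or has the wrong target, and the learner repairs that one transition.

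The simplifications are the following:

- There is no observation table or tree, no approximate equivalence, and no closedness or consistency condition.
- Timer values come only from counterexamples, so the adapter never has to guess how long to wait.
- One explicit perturbation removes all races. It yields the agreement of the timed and untimed semantics without a liveness assumption on timers.

Section 2 defines the model, and Section 3 relates its two semantics. Section 4 gives the adapter and Section 5 the canonical form. Section 6 contains the algorithm and the main theorem. No result of [8] and no existing learning algorithm is used as a black box.

**Related Work** From [8] we take the model, transparent words and blocks, the Nerode equivalence, and the idea of an adapter that retries after an unexpected timeout. The perturbation in Lemma 3.2 rests on their observation that races are ordered by the last events of blocks. Their complexity estimate also counts refuted guesses.

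Machines with one timer can be learned by reduction to ordinary Mealy machines [11]. For several timers, the closest later work is that of Bruyère et al. [3], who extend $L^\#$ [12] with timer matchings and wait queries. They already obtain a factorial dependence on the number of timers. Their model allows zero delays, so races cannot always be removed [4], and their timed result assumes race avoidance. We work in the model of [8].

Keeping a guess until a counterexample convicts it goes back to Shapiro [10] and to the grammar learner in [1]. The binary search is due to Rivest and Schapire [9], and zones are due to Dill [5]. Several devices have counterparts for register automata: discovering registers from counterexamples [7], representing symmetric states by ordered tuples [2], and separating states by a single test [6].

## 2 Mealy machines with timers

### 2.1 Machines, traces and timed words

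Fix a finite nonempty set $I$ of inputs.

**Definition 2.1.** A *partial MMT* has finitely many states, an initial state $q_0$, and a finite set $X(q)$ of timers for each state $q$, with $X(q_0)=\emptyset$. For each state $q$ and *action* $a\in I\cup X(q)$ there is at most one transition $q\xrightarrow{a/o/\rho}q'$. Here $o$ is an output, and the *update*
$$\rho: X(q')\to (X(q)\setminus\{a\})\cup\mathbb N^{>0}$$
is an injection with at most one integer value. An *MMT* is a partial MMT in which all these transitions are present.

The action $x\in X(q)$ is the timeout of $x$. If $\rho(x')$ is an integer $c$, the transition *starts* $x'$ with value $c$. If $\rho(x')$ is a timer $x$, it *keeps* $x$ under the name $x'$. All other timers are stopped. These are the machines of [8], with the restrictions imposed at the end of Section 2.1 there.

A *word* is a sequence $u=a_1/o_1\cdots a_k/o_k$ of *events*, where each $a_j$ is an input or a pair $(l,c)$ of positive integers with $l<j$. We write $u_{<j}$ for its first $j-1$ events.

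Along a path from $q_0$, a timer has *origin* $(l,c)$ if the $l$-th transition started it with value $c$, whatever renamings followed. The *trace* of the path is its word of actions and outputs, with each expiring timer replaced by its origin. Let $L(M)$ be the set of traces of a partial MMT $M$. A trace determines its path, and a trace and the next action determine the next output.

Let $\mathrm{run}_M(u)$ be the set of origins of the timers running after $u$. Its members have distinct first components, and none of them occurs in $u$. If $u\gamma\in L(M)$, then every pair $(l,c)$ in $\gamma$ with $l\le|u|$ belongs to $\mathrm{run}_M(u)$.

A *timing* of $u\in L(M)$ is a sequence of reals $0<t_1<\dots<t_k$ such that, for all $j$ and all $(l,c)\in\mathrm{run}_M(u_{<j})$,
$$t_j\le t_l+c,\qquad\text{with equality if } a_j=(l,c). \tag{1}$$
We call $t_l+c$ the *deadline* of $(l,c)$. The corresponding *timed word* lists the times, actions and outputs, with every pair replaced by the symbol $to$. This is the timed semantics of [8], written with absolute times. Two MMTs are *equivalent*, $M\approx K$, if they have the same timed words.

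### 2.2 The timed teacher

A *schedule* is a finite sequence of inputs with increasing positive times. A schedule, timing or timed word is *transparent* if the times of its inputs have distinct fractional parts.

The teacher knows an MMT $M$, and the learner knows only $I$. There are two kinds of query.

- A *membership query* is a schedule with an end time $T$, no earlier than its last input. The answer is a maximal timed word of $M$ with exactly the scheduled inputs and no event after $T$. We only use transparent schedules.
- An *equivalence query* is an MMT $K$. The answer is *yes* if $K\approx M$. Otherwise it is a transparent timed word of $M$ that is not a timed word of $K$. Theorem 3.3 shows that one exists.

## 3 Untimed semantics

Let $S(M)$ be the set of traces of an MMT $M$ that have a timing. It is prefix closed. It is the *lean timer language* of [8], with each timer value written at the timeout instead of at the start.

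### 3.1 Transparent timings

In a trace, link each timeout $(l,c)$ to event $l$. An event starts at most one timer, and this timer expires at most once. The links therefore divide the events into chains, called *blocks*, each consisting of an input followed by timeouts. In any timing, the times within a block differ by integers.

**Lemma 3.1.** *(a) A transparent timed word determines its trace, independently of the machine.*

*(b) Fix an MMT $M$ and a transparent schedule. The timed words of $M$ whose inputs are exactly those scheduled up to their last event are the finite prefixes of a single sequence, the* response *of $M$. At each point, its next event is given by the unique earliest time among the deadlines of running timers and the remaining inputs. The response contains all scheduled inputs.*

*Proof.* (a) Two events lie in the same block iff their times have the same fractional part. So the origin of the timeout at position $j$ is $(l,t_j-t_l)$, where $l$ is the last earlier event with the same fractional part.

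(b) Suppose that $k$ events have occurred. Each running timer was started by the last event so far of its block. Hence the deadlines and the times of the remaining inputs have distinct fractional parts. No deadline is below $t_k$, by (1). None equals $t_k$, since $t_l+c=t_k$ would put the later event $k$ in the block of $l$. So the earliest of these times, if there is any, gives a possible next event, and by (1) the only one. A block has at most one event per time unit, so every scheduled input is reached. □

**Lemma 3.2.** *Every timing of a trace has transparent timings of that trace arbitrarily close to it.*

*Proof.* Let $b(j)$ be the last position in the block of $j$, and put
$$t'_j=t_j-\varepsilon\, b(j).$$
The equalities required in (1) are preserved, and so are all strict inequalities if $\varepsilon>0$ is small.

It remains to consider $(l,c)\in\mathrm{run}_M(u_{<j})$ with $t_j=t_l+c$ and $a_j\ne(l,c)$. Since times increase strictly, this timer never expires. Thus $b(l)=l<j\le b(j)$, which gives $t'_j<t'_l+c$.

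Finally, distinct inputs lie in distinct blocks, so the difference of their times changes by a nonzero multiple of $\varepsilon$. For all small $\varepsilon>0$ it is not an integer. □

### 3.2 Traces determine timed words

**Theorem 3.3.** *For MMTs $M$ and $K$, the following are equivalent:*

1. *$M\approx K$;*
2. *every transparent timed word of $M$ is a timed word of $K$;*
3. *$S(M)=S(K)$.*

*Proof.* Clearly 1 implies 2.

Assume 2, and let $w$ be a transparent timed word of $K$. Form a transparent schedule from its inputs and one more input after its last event. The response of $M$ up to that input is a timed word of $K$. By Lemma 3.1(b) for $K$, it has $w$ as a prefix. So $M$ and $K$ have the same transparent timed words, and Lemmas 3.1(a) and 3.2 give 3.

Assume 3, and let $t$ be a timing of $u$ in $M$. By symmetry it suffices to show that $t$ is a timing of $u$ in $K$. If not, let $j$ be the first position where (1) fails in $K$, so that some deadline in $K$ precedes $t_j$. By Lemma 3.2, $u_{<j}$ has a transparent timing in $K$ so close to $t$ that strict inequalities between deadlines are preserved. Without further input, the next event is then a timeout $(l,c)$ whose deadline under $t$ is minimal, so $t_l+c<t_j$. This extension of $u_{<j}$ lies in $S(K)=S(M)$. Hence $(l,c)\in\mathrm{run}_M(u_{<j})$, contradicting (1) in $M$. □

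## 4 From timed to untimed queries

From now on $M$ is the teacher's MMT and $S=S(M)$. For $u\in S$, define
$$\mathrm{live}(u)=\{(l,c) : l\le |u| \text{ and } (l,c)\text{ occurs in some }\gamma\text{ with }u\gamma\in S\}.$$
This is a subset of $\mathrm{run}_M(u)$. Let $r$ be the largest size of such a set.

### 4.1 The untimed teacher

A timer of a state of a partial MMT $H$ is *useful* if some path from that state keeps it until it expires. *Trimming* $H$ deletes all other timers. An update maps useful timers to useful timers or integers, and a timer with a timeout transition is useful. So trimming preserves all transitions and $L(H)$.

The *completion* $\widehat H$ is the MMT obtained by trimming $H$ and then adding each missing transition, with a fresh dummy output, target $q_0$ and empty update.

An *untimed teacher* answers the following queries.

- Given a word $z$, it says whether $z\in S$.
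- Given a partial MMT $H$, it returns a *counterexample* in the symmetric difference $L(H)\mathbin\triangle S$, or it says *yes*. The latter is allowed only if $\widehat H\approx M$.

The untimed teacher of [8], used with lean behaviors as in Section 7 there, can play this role. One query for the input word of $z$ decides whether $z\in S$, and a counterexample to $\widehat H$ lies in $S\setminus L(H)$.

### 4.2 The adapter

**Lemma 4.1.** *Whether a word $z=a_1/o_1\cdots a_k/o_k$ lies in $S$ can be decided with at most $rk+1$ timed membership queries.*

*Proof.* We may assume $k\ge1$. We maintain a system $\Phi$ of constraints that holds for every transparent timing of $z$ in $M$. Initially it says that $0<t_1<\dots<t_k$, and that $t_j=t_l+c$ whenever $a_j=(l,c)$. The equations express each $t_j$ as an input time plus an integer, and all other constraints will be strict linear inequalities. So the solutions form an open polyhedron in the space of input times.

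If it is empty, then $z\notin S$ by Lemma 3.2. Otherwise choose a transparent rational solution $t$. Ask for the response, up to time $t_k$, to the inputs of $z$ at these times, and recover its trace by Lemma 3.1(a). If the result is $z$ with timing $t$, then $z\in S$. If not, let $j$ be the first position where it differs or has no event.

- Suppose that the response has a $j$-th event before $t_j$. No further input is scheduled that early, so this event is a timeout $(l,c)\in\mathrm{live}(z_{<j})$ with $t_l+c<t_j$. In particular $a_j\ne(l,c)$. By Lemma 3.1(b), every transparent timing of $z$ satisfies $t_j<t_l+c$. Add this constraint to $\Phi$ and repeat.
- Otherwise no deadline after $z_{<j}$ precedes $t_j$. If $z$ were in $S$, then $t_1,\dots,t_j$ would be a timing of its first $j$ events, and by Lemma 3.1(b) the response would begin with these. So $z\notin S$.

Each added constraint is new, because $t$ violates it. There are at most $r$ of them for each $j$. □

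**Lemma 4.2.** *An untimed equivalence query for $H$ can be answered with one timed equivalence query. If $H$ has at most $N$ states with at most $r$ timers each, the counterexample is at most $Nr$ events longer than the timed one. In particular, $L(H)=S$ implies $\widehat H\approx M$.*

*Proof.* Submit $\widehat H$, and pass on the answer if it is *yes*. Otherwise Lemma 3.1(a) gives the trace $z\in S$ and the timing $t$ of the counterexample. If $z\notin L(H)$, return $z$.

If $z\in L(H)$, then $t$ violates (1) in $\widehat H$. So $t_l+c<t_j$ for some $j$ and some $(l,c)\in\mathrm{run}_{\widehat H}(z_{<j})$. This timer is useful, so $z_{<j}$ extends to a word of $L(H)$ in which it expires. A shortest extension repeats no pair of a state and a name for the timer, and so adds at most $Nr$ events. Since $t$ satisfies (1) in $M$, we have $(l,c)\notin\mathrm{run}_M(z_{<j})$. The extended word is therefore not in $S$, and we return it. □

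## 5 Nerode equivalence and canonical form

**Definition 5.1.** A *node* is a pair $(u,Y)$ with $u\in S$ and $Y\subseteq\mathrm{live}(u)$. A *continuation* of it is a sequence $\gamma$ such that $u\gamma$ is a word and every pair $(l,c)$ in $\gamma$ with $l\le|u|$ lies in $Y$.

Let $(v,Z)$ be another node and $f:Y\to Z$ a bijection. Let $f(\gamma)$ arise from $\gamma$ by applying $f$ to the pairs in $Y$ and replacing every other pair $(l,c)$ by $(l-|u|+|v|,c)$. This is a bijection between the continuations of the two nodes. We write $(u,Y)\equiv_f(v,Z)$ if, for all continuations $\gamma$ of $(u,Y)$,
$$u\gamma\in S\iff v\,f(\gamma)\in S .$$

These relations are preserved by inverting and composing the bijections. Traces $u,v\in S$ are *Nerode equivalent* if $(u,\mathrm{live}(u))\equiv_f(v,\mathrm{live}(v))$ for some $f$. This is the equivalence of [8, Definition 5.2]. Let $n$ be its number of classes.

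**Definition 5.2.** A *hypothesis* is a partial MMT whose states are nodes, with initial state $(\epsilon,\emptyset)$ and with $X(u,Y)=Y$. Each transition from $(u,Y)$ is specified by

- an event $e=a/o$ with $a\in I\cup Y$;
- a node $(ue,Z)$, its *tip*, such that every $(l,c)\in Z$ with $l\le|u|$ lies in $Y$;
- a target state $(u',Y')$ and a bijection $f:Z\to Y'$.

The transition keeps each $y\in Z\cap Y$ under the name $f(y)$. If $Z$ contains a pair $y=(|u|+1,c)$, it also starts $f(y)$ with value $c$.

This update is legal, because $Z\subseteq\mathrm{run}_M(ue)$ omits $a$ and contains at most one pair of the latter kind.

For a state $p=(u,Y)$, let $L_p$ be the set of event sequences of paths from $p$. Here a timer of $p$ is written as its name in $Y$, and a timer started with value $c$ by the $j$-th transition is written $(|u|+j,c)$. Thus $L_p$ consists of continuations of $p$, and $L_{(\epsilon,\emptyset)}$ is the set of traces of the hypothesis.

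After a transition from $p$ to $p'$, the running timers are those of its tip, and $f$ translates the naming convention of $p$ into that of $p'$. Hence
$$e\gamma\in L_p\iff \begin{array}{l}p\text{ has a transition with event }e,\\ \gamma\text{ is a continuation of its tip, and } f(\gamma)\in L_{p'}.\end{array}\tag{2}$$

Now choose a representative of each Nerode class, with $\epsilon$ representing its own. Let $C$ have a state $(u,\mathrm{live}(u))$ for each representative $u$. Give this state a transition for each $e$ with $ue\in S$. Its tip is $(ue,\mathrm{live}(ue))$, and its target and bijection $f$ are chosen so that the tip is $\equiv_f$ to the target.

The *canonical form* of $M$ is $\widehat C$. Up to these choices and the dummy transitions, it is the machine that [8, Definition 7.1] builds from the exact Nerode equivalence.

**Theorem 5.3.** *The number $n$ is finite. The canonical form has $n$ states, its largest number of timers in a state is $r$, and it is equivalent to $M$. It can be computed, without queries, from any MMT $K\approx M$.*

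*Proof.* By Theorem 3.3, $S(K)=S$. We first apply the usual zone construction. The *zone* of a trace $u$ of $K$ is the set of vectors of remaining times $t_l+c-t_{|u|}$, indexed by the timers of the state reached, as $t$ ranges over the timings of $u$. It is nonempty iff $u\in S$.

The next zone depends only on this zone and the transition. One lets a positive delay pass that exceeds no remaining time and equals that of the expiring timer, if any, and then applies the update. In terms of the deadlines and the old and new current time, these are constraints $x-y<b$ or $x-y\le b$ with $b\in\mathbb Z$. Fourier–Motzkin elimination preserves this form. Remaining times lie between $0$ and the largest constant of $K$, so only finitely many zones arise, and their emptiness and equality are decidable.

The reachable pairs of a state and a nonempty zone, with timers and transitions inherited from $K$, thus form a computable partial MMT $G$ with $L(G)=S$. Trim $G$, so that $\mathrm{run}_G(u)=\mathrm{live}(u)$. Traces that reach the same state of $G$ are Nerode equivalent, so $n$ is finite.

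To decide whether $(u,\mathrm{live}(u))\equiv_f(v,\mathrm{live}(v))$, explore $G$ in lockstep from the states reached by $u$ and $v$, carrying along the bijection between their timers. Check that the two sides always offer corresponding events, keep corresponding timers, and start the same value or none. There are finitely many triples of two states and a bijection to check. If all checks succeed, the equivalence holds. If one fails, the path through the offending event, extended if necessary until the offending timer expires, separates the two nodes. So $C$ is computable.

Finally, for each state $p=(u,\mathrm{live}(u))$ of $C$ and each continuation $\gamma$ of $p$, we claim that $\gamma\in L_p$ iff $u\gamma\in S$. This holds for empty $\gamma$. Moreover, $ue\gamma\in S$ iff $ue\in S$, $\gamma$ is a continuation of $(ue,\mathrm{live}(ue))$, and $u'f(\gamma)\in S$, where $u'$ represents $ue$. The claim follows from (2) by induction on length. Hence all timers of $C$ are useful and $L(C)=S$. Lemma 4.2 gives $\widehat C\approx M$. □

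The learner will use only one bijection between two nodes. Order the timers $(l,c)$ of a node by $l$. Write $p\sim p'$ if $p$ and $p'$ have equally many timers and $p\equiv_f p'$ for the order-preserving bijection $f$. This is an equivalence relation.

**Lemma 5.4.** *The relation $\sim$ has at most $N=n\,(r+1)!$ classes.*

*Proof.* For each $u\in S$, fix a bijection $g_u$ witnessing its Nerode equivalence to its representative. To a node $(u,\{y_1<\dots<y_k\})$ assign this representative and the list $g_u(y_1),\dots,g_u(y_k)$. There are at most $n\sum_{k=0}^r r!/(r-k)!\le N$ possible values.

If $(u,Y)$ and $(v,Z)$ receive the same value, then $g_v^{-1}g_u$ witnesses the Nerode equivalence of $u$ and $v$, and it maps $Y$ onto $Z$ in order. Restricting to continuations of $(u,Y)$ gives $(u,Y)\sim(v,Z)$. □

## 6 The learning algorithm

The learner maintains a hypothesis $H$ in which all bijections are order preserving. Each transition also has a list of *rejected* states, which is empty when the transition is created. At the start, $H$ consists of the state $(\epsilon,\emptyset)$ and has no transitions.

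To *redirect* a transition with tip $(v,Z)$, choose as its target any state with $|Z|$ timers that it has not rejected. If there is none, add the tip to $H$ as a new state and choose that.

The learner repeats the following steps with an untimed teacher.

1. **Query.** Submit $H$. If the answer is *yes*, compute the canonical form from $\widehat H$ and stop. Otherwise let $z$ be the counterexample.

2. **Replay.** Put $p_0=(\epsilon,\emptyset)$ and $\gamma_0=z$. While $\gamma_j=e\gamma$ and $p_j$ has a transition with event $e$ whose tip has $\gamma$ as a continuation, let $p_{j+1}$ be its target and $\gamma_{j+1}=f(\gamma)$. Let $h$ be the last index reached. Write $p_j=(u_j,Y_j)$ and $z_j=u_j\gamma_j$. Ask whether $z_h\in S$.

3. **Refute.** If exactly one of $z_0,z_h$ lies in $S$, use binary search to find $j$ such that exactly one of $z_j,z_{j+1}$ does. The transition taken from $p_j$ to $p_{j+1}$ rejects its target and is redirected.

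4. **Extend.** Otherwise write $\gamma_h=e\gamma$, and let $Z'$ be the set of pairs $(l,c)$ in $\gamma$ with $l\le|u_h|+1$. If $p_h$ has no transition with event $e$, create one with tip $(u_he,Z')$. If it has one with tip $(u_he,Z)$, replace $Z$ by $Z\cup Z'$. In both cases, redirect the transition.

No query is needed for $z_0=z$. By (2), $z\in L(H)$ iff $\gamma_h$ is empty. Since $z$ is a counterexample,
$$z_0\in S\iff \gamma_h\text{ is nonempty}.\tag{3}$$

**Example.** Suppose that the input $i$ starts a timer with value 2, further inputs leave it running, and its timeout leads back to the initial state. We omit outputs. The counterexample $i\,(1,2)$ creates the state $p=(i,\{(1,2)\})$. Presented again, it creates the timeout transition. The counterexample $i\,i$ creates a transition from $p$ to the initial state, with tip $(i\,i,\emptyset)$. The replay of $i\,i\,(1,2)$ now stops at $p$, because this transition forgets the timer. Its tip grows to $(i\,i,\{(1,2)\})$, it is redirected to $p$, and $L(H)=S$.

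**Lemma 6.1.** *Step 4 is well defined, and it creates a transition or strictly enlarges a tip. Throughout the algorithm, $H$ is a hypothesis with at most $N$ states.*

*Proof.* If $\gamma_h$ is empty, then $z_h=u_h\in S$, while $z_0\notin S$ by (3), so step 3 applies. In step 4 we therefore have $\gamma_h=e\gamma$ and $z_0\in S$, and hence $z_h=u_he\gamma\in S$. This shows that $(u_he,Z')$ is a node.

Since $\gamma_h$ is a continuation of $p_h$, the action of $e$ lies in $I\cup Y_h$, and the pairs of $Z'$ with $l\le|u_h|$ lie in $Y_h$. No transition from $p_h$ has the same action and another output, because all tips have their traces in $S$. So $H$ remains a hypothesis. If the transition already existed, then $Z'\not\subseteq Z$, since the replay stopped.

Next, no state rejected by a transition is $\sim$-equivalent to its tip. Indeed, in step 3 we have $z_j=(u_je)\gamma$ and $z_{j+1}=u_{j+1}f(\gamma)$, so $\gamma$ separates the tip from the target. If the tip grows later, it has more timers than the rejected state.

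Consequently, a tip is added as a state only if it is $\sim$-inequivalent to all existing states. Lemma 5.4 gives the bound. □

**Theorem 6.2.** *Let $M$ be an MMT whose canonical form has $n$ states with at most $r$ timers each. Put*
$$N=n\,(r+1)!,\qquad R=N^2(|I|+r).$$
*With either teacher, the algorithm terminates and returns the canonical form of $M$, which is equivalent to $M$. It asks at most $R+1$ equivalence queries, each about a machine with at most $N$ states. If the teacher's counterexamples have at most $m\ge1$ events, the number of membership queries is at most*

- *$R\,(1+\lceil\log_2 m\rceil)$ with an untimed teacher;*
- *$R\,(1+\lceil\log_2\ell\rceil)(r\ell+1)$ with a timed teacher, where $\ell=m+(r+1)N$.*

*Proof.* Each counterexample causes one transition to be redirected, and its new target is one that it never had before. Its former targets for the current tip have all been rejected, and those for earlier tips have fewer timers.

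States and transitions are never deleted. By Lemma 6.1 there are at most $N$ states, and hence at most $N(|I|+r)$ transitions. So there are at most $R$ counterexamples. The algorithm therefore receives the answer *yes*, at which point $\widehat H\approx M$. Theorem 5.3 yields the canonical form without further queries.

A counterexample $z$ costs one membership query in step 2 and at most $\lceil\log_2|z|\rceil$ in step 3. This proves the untimed bound.

With a timed teacher, use the adapter of Section 4.2. By Lemma 4.2, $|z|\le m+Nr$. The trace of a new state extends that of an older state by one event, so $|u_j|<N$ and $|z_j|\le\ell$. By Lemma 4.1, each untimed membership query costs at most $r\ell+1$ timed ones. □

All these bounds are $2^{O(r\log r)}$ times a fixed polynomial in $n$, $|I|$ and $m$. For the untimed teacher, $m$ enters only through $\log m$, as in [8]. In particular, the number of queries is polynomial in $n$ and less than doubly exponential in $r$.

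## 7 Conclusions and Future Work

We have derived the learnability of MMTs from two counting arguments: there are at most $n(r+1)!$ inequivalent nodes, and no transition receives the same target twice. The learner itself never reasons about time. Time enters only in the adapter and in the final computation of the canonical form.

The learner uses equivalence queries freely. Their number is quadratic in $n$, whereas the estimate that follows Theorem 7.2 in [8] is linear. Storing separating continuations and testing candidate targets against them should reduce this number in practice. It would also be interesting to know whether an equally simple learner can avoid the factorial dependence on $r$.
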